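# In Regular Models, Minimax Expected Size Confidence Regions Are Efficient Only for Jeffreys Measure

Claude

*Autonomous unpublished manuscript*

This article asks what becomes of minimax expected size (MES) and minimax regret (MR) confidence sets as the sample grows. We consider iid observations from a smooth, identifiable model with nonsingular information. The parameter lies in a compact convex set, size is a measure with a positive continuous density, and the confidence level exceeds one half. We prove that the worst case spreads through the parameter space. At almost every parameter value, the normalized expected size of the MES set has limit superior equal to the worst-case value. At every interior value, the limit inferior is at least a fraction of the worst case that depends only on the dimension and the level. MES and MR are asymptotically efficient if and only if size is measured by Jeffreys measure, and no choice of finitely many alternatives restores efficiency. When the hardest parameter values form a set with empty interior, an efficient procedure can come within a factor $1+\epsilon_n$ of the minimax value if and only if $\log(1/\epsilon_n)=o(\sqrt n)$.

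KEY WORDS: Asymptotic efficiency; Least favorable alternative; Minimax regret; Restricted parameter; Subminimax procedure.

## 1. INTRODUCTION

Evans, Hansen, and Stark (2005) proved that the confidence set with the smallest maximum expected measure inverts likelihood ratio tests against a single mixture, the least favorable alternative (LFA). Schafer and Stark (2009) (hereafter, SS) showed how to approximate this MES procedure and its minimax regret counterpart in complex models. In a two-parameter problem from cosmology, they found both to be comparable to the score region. Do the procedures agree with the score region in large samples?

In the regular models of Section 2, they generally do not. With $n$ observations and $b$ parameters, an efficient region has expected size about $n^{-b/2}v(\theta)$, where $v(\theta)$ is the normalized volume of the usual ellipsoid. The MES procedure has maximum expected size about $n^{-b/2}v^*$, where $v^*=\max v$. We show that it attains its maximum within a bounded number of standard errors of every parameter value. It therefore gives up the precision available where the data are more informative.

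Conflict between minimaxity and efficiency is familiar from particular examples. The minimax estimator of a binomial proportion has constant risk (Hodges and Lehmann 1950), and Robbins (1951) introduced asymptotically subminimax rules to avoid such behavior. Levit (1980), Bickel (1981), and Sudijono, Dobriban, and Tchetgen Tchetgen (2026) obtained second-order minimax values in estimation problems from approximately least favorable priors. Such expansions cannot settle our question. The exact LFA has exponentially small mass away from the hardest parameter values, and that mass determines the procedure there.

The Bayes confidence sets involved go back to Pratt (1961); see also Brown, Casella, and Hwang (1995) and Yu and Hoff (2018). The closest result we know is due to Cortinovis and Caron (2024). For a scalar normal mean, they showed that a marginal with exponential or polynomial tails gives Bayes sets of bounded length. Our main tool works in the opposite direction and in general regular models: if a Bayes confidence procedure has the usual rate, its prior can vary only by a bounded factor over a few standard errors.

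Section 2 sets out the model and the benchmark for efficiency. Section 3 describes the expected size of the exact MES and MR procedures. Section 4 treats finite sets of alternatives and determines how much maximum risk efficiency costs. Section 5 returns to the example of SS, and Section 6 concludes. The Appendix contains the proofs.

## 2. PRELIMINARIES

The parameter space $\Theta\subset\mathbb R^b$ is a convex body, that is, a compact convex set with nonempty interior. The data $X=(Y_1,\dots,Y_n)$ are iid with density $p_\theta$ with respect to a $\sigma$-finite measure $\mu$. The joint density is $f_\theta$, and $f_\pi\equiv\int f_\theta\,\pi(d\theta)$. Size is measured by $\nu$, which has a positive continuous Lebesgue density $\nu'$ on $\Theta$. Fix $\alpha\in(0,1/2)$.

A procedure $d$ includes $\eta$ in the confidence set with probability $d(\eta,X)$. Put $\gamma_d(\theta,\eta)\equiv E_\theta d(\eta,X)$. We consider only procedures with $\gamma_d(\eta,\eta)\ge1-\alpha$ for almost every $\eta$, and we freely modify them on null sets of $\eta$. The expected size is (Pratt 1961)
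$$R(\theta,d)=\int_\Theta\gamma_d(\theta,\eta)\,\nu(d\eta).$$
Let $\beta(\theta,\eta)$ be the smallest $P_\theta$-probability that a level $\alpha$ test of $\eta$ accepts. Then $\ell(\theta)\equiv\int_\Theta\beta(\theta,\eta)\nu(d\eta)$ is the smallest possible expected size at $\theta$. Define
$$\rho_n(\theta,d)\equiv n^{b/2}R(\theta,d),\qquad Q_n(\theta,d)\equiv n^{b/2}[R(\theta,d)-\tau\ell(\theta)].$$
An MES procedure minimizes $\max_\Theta Q_n$ with $\tau=0$, and an MR procedure does so with $\tau=1$. Call the minimum $Q_n^*$. All results hold for both values of $\tau$.

### 2.1 Least Favorable Alternatives

Let $r_\pi(\eta,x)\equiv f_\pi(x)/f_\eta(x)$. By the Neyman–Pearson lemma, a Bayes procedure $d_\pi$ accepts $\eta$ when $r_\pi<c_\eta$, rejects when $r_\pi>c_\eta$, and has coverage exactly $1-\alpha$. Here $c_\eta$ is a $1-\alpha$ quantile of $r_\pi(\eta,X)$ under $P_\eta$. We allow any treatment of ties.

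Under the assumptions below, $f_\theta$ is continuous in $L^1$. The procedures form a weak-* compact convex set, and the priors on a closed subset of $\Theta$ form a weakly compact convex set. The payoff $\int Q_n\,d\pi$ is affine and continuous in each argument, so the game has a saddle point (Sion 1958). Thus a procedure that is minimax over a closed set is Bayes for an LFA on that set, and its $Q_n$ equals the minimax value throughout the support of the LFA.

### 2.2 Regularity Assumptions

The following are assumed throughout. The model is defined on a convex body $\Theta^+$ whose interior contains $\Theta$, and on $\Theta^+$:

1. The densities $p_\theta$ are positive, and distinct parameters give distinct distributions.
2. The function $\log p_\theta(y)$ has three continuous derivatives in $\theta$. All derivatives of orders one to three are bounded by a function $q(y)$ with $\int(1+q^2)\sup_\theta p_\theta\,d\mu<\infty$.
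3. The information matrix $I(\theta)$ is nonsingular.
4. For some $C$, $\int p_\theta^2/p_\eta\,d\mu\le1+C|\theta-\eta|^2$ whenever $|\theta-\eta|$ is sufficiently small.

These hold, for example, in smoothly embedded curved exponential families, including Gaussian nonlinear regression.

### 2.3 Efficiency

Let $V_0$ be the volume of the centered ball with standard normal probability $1-\alpha$ in $\mathbb R^b$. Let $V_1\equiv\int_{\mathbb R^b}\Phi(\Phi^{-1}(1-\alpha)-|h|)\,dh$. Set
$$a(\theta)\equiv\frac{\nu'(\theta)}{\sqrt{\det I(\theta)}},\qquad v\equiv V_0a,\qquad\kappa\equiv\frac{V_1}{V_0},\qquad u\equiv(1-\tau\kappa)v.$$
We have $0<\kappa<1$, because a ball is not the most powerful acceptance region against a simple normal alternative.

Let $v^*$ and $u^*$ be the maxima over $\Theta$, and let $H\equiv\{\theta\in\Theta:v(\theta)=v^*\}$ be the set of hardest parameter values. The function $v$ is constant exactly when $\nu$ is a multiple of Jeffreys measure $\sqrt{\det I(\theta)}\,d\theta$.

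A sequence of procedures $d_n$ is *efficient* if
$$\limsup_n\ \sup_{\theta\in\Theta}\,[\rho_n(\theta,d_n)-v(\theta)]\le0.$$
The next result supports this definition. It is a version of classical large-sample optimality (Wilks and Daly 1939). An *interior ball* is a closed ball of positive radius in the interior of $\Theta$.

**Proposition 1.** Let $d^0$ be the Bayes procedure for the uniform distribution on $\Theta^+$.

(a) The procedure $d^0$ is efficient. Uniformly on $\Theta$, $Q_n(\theta,d^0)\le u(\theta)+o(1)$ and $n^{b/2}\ell(\theta)\le\kappa v(\theta)+o(1)$. Both are equalities on compact subsets of the interior.

(b) Every sequence $d_n$ satisfies $\liminf_n\int_G\rho_n(\theta,d_n)\,d\theta\ge\int_Gv\,d\theta$ on every interior ball $G$.

(c) $Q_n^*\to u^*$.

## 3. THE EXPECTED SIZE OF MINIMAX PROCEDURES

Let $d_n^*$ be any sequence of MES procedures or any sequence of MR procedures. Define
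$$\bar v(\theta)\equiv u^*+\tau\kappa v(\theta)=\begin{cases}v^*&\text{for MES},\\ \kappa v(\theta)+(1-\kappa)v^*&\text{for MR}.\end{cases}$$
Then $\bar v>v$ off $H$.

**Theorem 1.**

(a) There is an $L$ such that, for large $n$, every $\theta\in\Theta$ lies within $L/\sqrt n$ of a point at which $Q_n(\cdot,d_n^*)$ attains its maximum over $\Theta$.

(b) For almost every $\theta\in\Theta$, $\limsup_n\rho_n(\theta,d_n^*)=\bar v(\theta)$. The same holds along any fixed subsequence.

(c) If $G$ is an interior ball not contained in $H$, then
$$\liminf_n\int_G\rho_n(\theta,d_n^*)\,d\theta>\int_Gv(\theta)\,d\theta.$$

Part (c) shows that the peaks in part (a) are not offset by gains between them. Theorem 1 and Proposition 1 give the following characterization.

**Corollary 1.** The sequence $d_n^*$ is efficient if and only if $\nu$ is a multiple of Jeffreys measure on $\Theta$.

The reason for Theorem 1 is simple. Suppose the LFA has a hole many standard errors wide. Null values near the center of the hole are then tested with nearly the same statistic, so their acceptance regions are nearly nested. Of any two such values, one is often accepted when the other is true, and the expected size is large. A minimax procedure cannot afford this. Its LFA must therefore have support points throughout $\Theta$, and every support point is a worst case.

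Theorem 1 leaves room for the expected size to fall far below its maximum between support points. The next result limits that fall, uniformly over models.

**Theorem 2.** There is a constant $c(b,\alpha)>0$, depending only on $b$ and $\alpha$, such that for every compact subset $K$ of the interior of $\Theta$,
$$\liminf_n\ \inf_{\theta\in K}\rho_n(\theta,d_n^*)\ge c(b,\alpha)\,v^*.$$

At every interior $\theta$, therefore, the ratio of the expected size of $d_n^*$ to that of $d^0$ is asymptotically between $c(b,\alpha)v^*/v(\theta)$ and $v^*/v(\theta)$. Replacing size by regret changes this ratio by at most a factor depending on $b$ and $\alpha$.

## 4. APPROXIMATELY MINIMAX PROCEDURES

### 4.1 Finite Sets of Alternatives

SS approximate MES by the $\Gamma$-minimax procedure, where $\Gamma$ consists of the priors on a finite set. No choice of that set makes the procedure efficient.

**Theorem 3.** Suppose $v$ is not constant. Let $\Theta_n\subset\Theta$ be any nonempty finite sets, and let $d_n$ minimize $\max_{\theta\in\Theta_n}Q_n(\theta,d)$. Then $d_n$ is not efficient.

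### 4.2 The Cost of Efficiency

Efficiency can be restored by blending. For $t>0$ and $0<\delta\le1$, define
$$w(\eta)\equiv\min\{1,\ \exp[\delta\sqrt n\,(\operatorname{dist}(\eta,H)-2t)]\},\qquad\tilde d\equiv w\,d^0+(1-w)\,d_n^*.\tag{1}$$
The weight does not depend on the data, so $\tilde d$ has coverage exactly $1-\alpha$.

**Theorem 4.** Suppose $H$ has empty interior, and let $\epsilon_n\in(0,1]$. There is an efficient sequence $d_n$ with
$$\max_\Theta Q_n(\theta,d_n)\le(1+\epsilon_n)Q_n^*\quad\text{for all large }n$$
if and only if $\log(1/\epsilon_n)=o(\sqrt n)$. In that case $d_n$ can be taken of the form (1).

The hypothesis on $H$ holds whenever $v$ is real analytic and not constant. The scale $\sqrt n$ comes from the decay of the LFA.

**Theorem 5.** Let $\pi_n$ be LFAs on $\Theta$, and let $G$ be an interior ball disjoint from $H$. There are positive constants $c$ and $C$ such that $e^{-C\sqrt n}\le\pi_n(G)\le e^{-c\sqrt n}$ for large $n$.

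A simpler remedy is to change the criterion. By Proposition 1(a), any minimizer of $\max_\Theta R(\theta,d)/v(\theta)$ is efficient.

## 5. EXAMPLE: TYPE Ia SUPERNOVAE

The example of SS is a Gaussian nonlinear regression with parameter $(\Omega_m,H_0)$, and size is area. The constraint set is a rectangle in the coordinates $(H_0,\Omega_mH_0^2)$. We let $n$ count replications of the survey, which amounts to dividing the measurement errors by $\sqrt n$.

The mean depends on $H_0$ only through the additive term $-5\log_{10}H_0$. Hence $v$ is proportional to $H_0$ for fixed $\Omega_m$, and neither MES nor MR is efficient. Here $b=2$ and $\alpha=0.05$, so $\kappa\approx0.62$.

*Table 1. Average areas reported by SS (their Table 2).*

| $\Omega_m$ | $H_0$ | Score | MES | MR |
|---|---|---|---|---|
| 0.15 | 86 | 0.318 | 0.314 | 0.296 |
| 0.20 | 70 | 0.297 | 0.376 | 0.322 |
| 0.30 | 62 | 0.293 | 0.300 | 0.353 |
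| 0.35 | 75 | 0.408 | 0.371 | 0.384 |
| 0.45 | 67 | 0.425 | 0.365 | 0.396 |

The second row of Table 1 already suggests the effect. The score region is much smaller there than in the last two rows, but the MES region is not. The first and third rows show little or no inflation of MES. These figures concern a numerical approximation at one sample size, so they only illustrate the theorems.

## 6. CONCLUSION

In regular models, exact MES and MR confidence sets carry their worst-case behavior to every part of the parameter space. They are efficient only when size is measured so that all parameter values are equally hard. Blending restores efficiency at a relative cost in maximum risk that can be made smaller than every power of $1/n$.

We have not determined whether $\rho_n(\theta,d_n^*)$ converges to $\bar v(\theta)$, and the constant in Theorem 2 is not explicit. The inefficiency results concern exact or exponentially accurate solutions. They do not determine the behavior of a Monte Carlo approximation stopped at a coarser tolerance.

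## APPENDIX: PROOFS

Constants $c,C>0$ may change from line to line, and $n$ is large. Write $B_n(\theta,r)$ for the closed ball of radius $r/\sqrt n$ about $\theta$. For a set, $|\cdot|$ denotes volume, and for a measure it denotes total mass.

We use three standard consequences of the assumptions. Dominated convergence, identifiability, and compactness give
$$c|\theta-\eta|\le\|\sqrt{p_\theta}-\sqrt{p_\eta}\|_2\le C|\theta-\eta|.\tag{A.1}$$
For small $|\theta-\eta|$, Assumption 4 gives
$$E_\theta(f_\theta/f_\eta)=E_\eta(f_\theta/f_\eta)^2\le e^{Cn|\theta-\eta|^2}.\tag{A.2}$$
Finally, let $\theta_n\to\theta_0$ in the interior of $\Theta^+$, and put $\theta_n(h)\equiv\theta_n+n^{-1/2}I(\theta_0)^{-1/2}h$. Taylor's theorem and the Lindeberg theorem show that, under $P_{\theta_n}$,
$$\log(f_{\theta_n(h)}/f_{\theta_n})=h\cdot Z_n-|h|^2/2+o_P(1)\tag{A.3}$$
uniformly for bounded $h$, where $Z_n$ converges in law to a standard normal vector $Z$.

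### A.1 Bayes Procedures With Bounded Risk

**Lemma 1.** For every $\delta>0$ there are $A$ and $n_0$ with the following property. Let $n\ge n_0$, $\eta\in\Theta$, and $s\ge1$. If $\xi$ is a nonzero finite measure on $\Theta$ with $\xi(B_n(\eta,As))=0$, then
$$P_\eta[k\le\log(f_\xi/f_\eta)\le k+s]\le\delta\quad\text{for all real }k.$$

*Proof.* Consider the compact set of triples $i=(\eta,\theta,e)$ with $\eta,\theta\in\Theta$, $|e|=1$, and $\theta-\eta=|\theta-\eta|e$. Define
$$g_i(y)\equiv\int_0^1e\cdot\nabla\log p_{\eta+t(\theta-\eta)}(y)\,dt,$$
so that $\log(p_\theta/p_\eta)=|\theta-\eta|g_i$. This function is continuous in $i$ and bounded by $Cq$. It is not almost everywhere constant, by Assumption 1 when $\theta\ne\eta$ and by Assumption 3 when $\theta=\eta$. Thus $S\equiv\{g_i>E_\eta g_i\}$ has positive probability, and $E_\eta(g_i\mid S)>E_\eta g_i$.

By dominated convergence and compactness, we can cover the triples by neighborhoods $U_1,\dots,U_J$ and choose events $S_j$ so that
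$$P_\eta(S_j)\ge c,\qquad E_\eta(g_j^-\mid S_j)-E_\eta g_j^+\ge c.$$
Here $g_j^-$ and $g_j^+$ are the infimum and supremum of $g_i$ over $U_j$, and $\eta$ is the first coordinate of any triple in $U_j$.

Fix $\eta$. Split $\xi=\sum_j\xi_j$ according to the first $U_j$ that contains $(\eta,\theta,e)$. For nonzero $\xi_j$, let $T_j\equiv\log(f_{\xi_j}/f_\eta)$.

Fix such a $j$ and draw $X$ from $P_\eta$. Form $X'$ by replacing each $Y_l$, independently with probability $t/\sqrt n$, by an independent draw $Y_l'$ from $P_\eta(\cdot\mid S_j)$. The chi-squared divergence per observation is at most $t^2/(cn)$. The laws of $X$ and $X'$ thus differ in total variation by at most $(e^{t^2/c}-1)^{1/2}$. Choose $t\in(0,1]$ to make this at most $\delta/(2J)$.

Let $W$ be the sum of $g_j^-(Y_l')-g_j^+(Y_l)$ over the replaced observations. Its mean is at least $ct\sqrt n$ and its variance is at most $Ct\sqrt n$. For large $n$, therefore, $W\ge ct\sqrt n/2$ except with probability $\delta/(2J)$.

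On that event, $\log(f_\theta/f_\eta)$ increases by at least $|\theta-\eta|W\ge ctAs/2$ for $\xi_j$-almost every $\theta$. Choose $A$ with $ctA/2>1+\log J$. Then $T_j(X')>T_j(X)+s+\log J$ on the event, so
$$P_\eta[T_j\ge k-\log J]\le P_\eta[T_j>k+s]+\delta/J.$$
If $\log(f_\xi/f_\eta)\in[k,k+s]$, the largest $T_j$ lies in $[k-\log J,k+s]$. Summing over $j$ completes the proof. ∎

Call a sequence of priors $\pi_n$ on a convex body $K\subset\Theta^+$ *doubling* if there are $L$ and $D$ such that, for large $n$,
$$\pi_n(B_n(\theta,2L))\le D\,\pi_n(B_n(\theta,L))\quad\text{for all }\theta\in K.$$
The uniform distribution on $K$ is doubling, by convexity.

**Lemma 2.** If $\pi_n$ are priors on $\Theta$ and $\max_\Theta\rho_n(\theta,d_{\pi_n})\le M<\infty$ for large $n$, then $\pi_n$ is doubling on $\Theta$.

*Proof.* For $\theta\in\Theta$ let $S\equiv\Theta\cap B_n(\theta,r)$. By convexity, we can fix $r$ so large that $n^{b/2}\nu(S)>8M$ for every $\theta$ and large $n$. Put $\delta=1/12$. By (A.2) and Markov's inequality, there is a fixed $s\ge1$ with
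$$P_\eta[\log(f_\eta/f_{\eta'})\ge s]\le\delta\qquad(\eta,\eta'\in S).\tag{A.4}$$
Take $A$ from Lemma 1 and let $L=r+A(s+1)$.

Suppose the doubling inequality fails at $\theta$. Let $\xi_1$, $\xi_2$, and $\xi_3$ be the restrictions of $\pi=\pi_n$ to $B_n(\theta,L)$, to its complement, and to $B_n(\theta,2L)\setminus B_n(\theta,L)$. Then $|\xi_3|>(D-1)|\xi_1|$.

For $\eta\in S$ we have $E_\eta(f_{\xi_1}/f_\eta)=|\xi_1|$. Jensen's inequality and (A.2) give $E_\eta(f_\eta/f_{\xi_3})\le e^{9CL^2}/|\xi_3|$. By the Cauchy–Schwarz inequality,
$$P_\eta[f_{\xi_1}>f_{\xi_2}]\le E_\eta(f_{\xi_1}/f_{\xi_3})^{1/2}\le\{e^{9CL^2}/(D-1)\}^{1/2},$$
which is at most $\delta$ if $D$ is large enough.

Outside this event, $\log r_\pi(\eta,X)$ exceeds $\log(f_{\xi_2}/f_\eta)$ by an amount in $[0,\log2]$. By Lemma 1, it lies in $[\log c_\eta-s,\log c_\eta]$ with probability at most $2\delta$. Hence
$$P_\eta[\log r_\pi(\eta,X)<\log c_\eta-s]\ge1/2-2\delta.$$
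Now $r_\pi(\eta',X)=r_\pi(\eta,X)f_\eta/f_{\eta'}$. If $\eta'\in S$ and $c_\eta\le c_{\eta'}$, then (A.4) gives $\gamma_{d_\pi}(\eta,\eta')\ge1/2-3\delta=1/4$. Thus
$$\gamma_{d_\pi}(\eta,\eta')+\gamma_{d_\pi}(\eta',\eta)\ge1/4\quad\text{on }S\times S.$$
Integrating with respect to $\nu\times\nu$ gives $\max_\Theta R(\cdot,d_\pi)\ge\nu(S)/8>Mn^{-b/2}$, a contradiction. ∎

### A.2 Doubling Priors

In this section $\pi=\pi_n$ is doubling on $K$. Let $m(\theta)\equiv\pi_n(B_n(\theta,L))$. Chaining along segments and covering $K$ by balls give
$$m(\eta)\le Ce^{C\sqrt n|\theta-\eta|}m(\theta)\quad(\theta,\eta\in K),\qquad\sup_Km\ge cn^{-b/2}.\tag{A.5}$$
In particular, $m>0$ throughout $K$.

**Lemma 3.** For $\theta,\eta\in K$ and $r>0$,
$$E_\theta\left[\frac1{m(\theta)f_\theta}\int_{K\setminus B_n(\theta,r)}f_\zeta\,\pi(d\zeta)\right]^{1/2}\le Ce^{-cr^2},\tag{A.6}$$
$$\beta(\theta,\eta)\le\gamma_{d_\pi}(\theta,\eta)\le Ce^{-cn|\theta-\eta|^2}.\tag{A.7}$$

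*Proof.* We use the square-root argument of Walker (2004). Partition $K$ by cubes of side $n^{-1/2}$, and let $S$ be a cell at distance $t/\sqrt n$ from $\theta$. Hellinger balls are convex. By (A.1), once $t$ exceeds a fixed constant, every mixture of $\{p_\zeta:\zeta\in S\}$ has affinity at most $1-ct^2/n$ with $p_\theta$.

The density $f_{\pi|_S}/\pi(S)$ is a product of conditional densities, each of which is such a mixture. Integrating out the observations in turn gives
$$E_\theta(f_{\pi|_S}/f_\theta)^{1/2}\le C\pi(S)^{1/2}e^{-ct^2}.$$
For bounded $t$ the same bound follows from Jensen's inequality. By (A.5), $\pi(S)\le Ce^{Ct}m(\theta)$. Since the square root is subadditive, summing over cells proves (A.6). It also gives $E_\theta r_\pi(\theta,X)^{1/2}\le Cm(\theta)^{1/2}$.

Because $P_\eta[r_\pi(\eta,X)\ge c_\eta]\ge\alpha$, it follows that $c_\eta\le Cm(\eta)$. Jensen's inequality and (A.2) give $E_\theta[m(\theta)f_\theta/f_\pi]\le C$. Acceptance of $\eta$ requires $f_\pi\le c_\eta f_\eta$, so by the Cauchy–Schwarz inequality,
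$$\gamma_{d_\pi}(\theta,\eta)\le E_\theta\left(\frac{c_\eta f_\eta}{f_\pi}\right)^{1/4}\le C\left(\frac{m(\eta)}{m(\theta)}\right)^{1/4}\left\{E_\theta\left(\frac{f_\eta}{f_\theta}\right)^{1/2}\right\}^{1/2}.$$
Now (A.1) and (A.5) give (A.7). ∎

By (A.1), $\gamma_d(\theta,\eta)$ and $\beta(\theta,\eta)$ are $C\sqrt n$-Lipschitz in $\theta$. Together with (A.7), this shows that when $K=\Theta$, the functions $\rho_n(\cdot,d_\pi)$ and $Q_n(\cdot,d_\pi)$ are uniformly equicontinuous as functions of $\sqrt n\,\theta$.

We next describe the limiting problem. Let $\lambda$ be a measure on $\mathbb R^b$ with at most exponential growth and at least two support points. Define
$$\psi(x)\equiv\log\int e^{h\cdot x-|h|^2/2}\lambda(dh),\qquad A_h\equiv\{x:\psi(x)-h\cdot x\le k(h)\},$$
where $k(h)$ is chosen so that $P[h+Z\in A_h]=1-\alpha$. The function $\psi(x)-h\cdot x$ is convex, analytic, and not constant. Under any shift of the standard normal law, it therefore has an atomless distribution whose support is an interval, and $k(h)$ is unique. Put
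$$\mathcal C(x)\equiv\{h:x\in A_h\},\qquad R_\lambda(h)\equiv E|\mathcal C(h+Z)|.$$

**Lemma 4.** Let $\theta_n\to\theta_0$ in the interior of $K$. Let $\lambda_n$ be $\pi_n/m(\theta_n)$, expressed in the coordinate $h$ of (A.3). Every subsequence has a further subsequence along which $\lambda_n$ converges vaguely to a measure $\lambda$ as above. Along it, $r_\pi(\theta_n,X)/m(\theta_n)$ converges in $P_{\theta_n}$-law to $e^{\psi(Z)}$, and
$$\gamma_{d_\pi}(\theta_n(h),\theta_n(h'))\to P[h+Z\in A_{h'}],$$
$$\beta(\theta_n(h),\theta_n(h'))\to\Phi(\Phi^{-1}(1-\alpha)-|h-h'|).$$
If $K=\Theta$, then $\rho_n(\theta_n(h),d_\pi)\to a(\theta_0)R_\lambda(h)$ locally uniformly.

*Proof.* By (A.5), the $\lambda_n$ satisfy a common exponential growth bound, and any vague limit charges every ball of some fixed radius. This gives $\lambda$.

Apply (A.3) to bounded $h$ and (A.6) to the remainder. Under $P_{\theta_n}$, the pair $(Z_n,\ r_\pi(\theta_n,X)/m(\theta_n))$ converges in law to $(Z,e^{\psi(Z)})$. By Le Cam's third lemma (van der Vaart 1998, chap. 6), under $P_{\theta_n(h)}$,
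$$\log\frac{r_\pi(\theta_n(h'),X)}{m(\theta_n)}\ \Rightarrow\ \psi(h+Z)-h'\cdot(h+Z)+|h'|^2/2.$$
The case $h=h'$ shows that the normalized thresholds converge. The general case then gives the limit of $\gamma_{d_\pi}$. The limit of $\beta$ follows in the same way from (A.3). The last assertion follows from (A.7), dominated convergence, and equicontinuity. ∎

For any procedure $d$, define
$$\Delta(\eta)\equiv E_\eta[(d-d_\pi)(\eta,X)\,r_\pi(\eta,X)]\ge0.$$
This is the excess Bayes risk contributed by the test of $\eta$.

**Lemma 5.** Let $K\subset\Theta$, let $K_0$ be a compact subset of its interior, and let $r,\delta>0$. There is a $C$ such that, for large $n$, every $d$, and every $\theta\in K_0$,
$$n^{b/2}\int_{B_n(\theta,r)}|\gamma_d-\gamma_{d_\pi}|(\theta,\eta)\,\nu(d\eta)\le\delta+\frac{Cn^{b/2}}{m(\theta)}\int_{B_n(\theta,r)}\Delta\,d\nu.$$

*Proof.* Given $\delta'>0$, there is a $t>0$ such that $P_\eta[|r_\pi-c_\eta|\le tm(\eta)]\le\delta'$ for large $n$ and all $\eta$ near $K_0$. Otherwise some subsequential limit law in Lemma 4 would have an atom.

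Since $(d-d_\pi)(r_\pi-c_\eta)\ge0$ and $E_\eta(d-d_\pi)\ge0$,
$$\Delta(\eta)\ge E_\eta[\,|d-d_\pi|\,|r_\pi-c_\eta|\,]\ge tm(\eta)\,(E_\eta|d-d_\pi|-\delta').$$
For $\eta\in B_n(\theta,r)$ and any $\delta''>0$, (A.2) gives
$$|\gamma_d-\gamma_{d_\pi}|(\theta,\eta)\le C(E_\eta|d-d_\pi|)^{1/2}\le\delta''+(C^2/\delta'')E_\eta|d-d_\pi|.$$
Also $m(\eta)\ge cm(\theta)$, by (A.5). Choose $\delta''$ and then $\delta'$ small, and integrate. ∎

### A.3 Proof of Proposition 1

Apply Lemma 4 to the uniform prior on $\Theta^+$ and to points $\theta_n\to\theta_0$ of $\Theta$. Then $\lambda$ is a multiple of Lebesgue measure, and $A_h$ is the ball of volume $V_0$ about $h$.

The functions $\gamma_{d^0}$, $\beta$, and $\gamma_{d^0}-\beta$ are nonnegative and obey (A.7). Their limits have integrals $V_0$, $V_1$, and $V_0-V_1$. Restricting the integrals to $\Theta$ can only reduce them, and has no effect in the limit when $\theta_0$ is interior. This proves (a).

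Now let $\pi$ be uniform on $G$. The function $n^{b/2}\int_G\gamma_{d_\pi}(\theta,\eta)\nu(d\eta)$ is bounded on $G$ and tends to $v(\theta)$ in its interior. Hence
$$\int_G\rho_n(\theta,d_n)\,d\theta\ge\int_Gv\,d\theta+o(1)+|G|\,n^{b/2}\int_G\Delta\,d\nu.\tag{A.8}$$
This proves (b). By (a) and (b), $\liminf Q_n^*$ is at least the average of $u$ over any interior ball, while $\limsup Q_n^*\le u^*$. This proves (c). ∎

### A.4 Proof of Theorem 1

By Proposition 1, $\rho_n(\cdot,d_n^*)$ is uniformly bounded. Lemma 2 shows that the LFAs $\pi_n$ are doubling. By (A.5), every ball $B_n(\theta,L)$ meets the support of $\pi_n$, where $Q_n=Q_n^*$. This proves (a).

Fix $\epsilon>0$ and let $S_n\equiv\{\theta:|Q_n(\theta,d_n^*)-Q_n^*|\le\epsilon\}$. By equicontinuity, there is an $r\in(0,L]$ such that $S_n$ contains $\Theta\cap B_n(\zeta,r)$ for every support point $\zeta$. Packing an interior ball $G$ with disjoint balls of radius $2L/\sqrt n$ gives
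$$\liminf_n|S_n\cap G|\ge c_\epsilon|G|,\tag{A.9}$$
where $c_\epsilon>0$ does not depend on $G$.

Along any subsequence, the set of points lying in infinitely many $S_n$ thus fills a fraction at least $c_\epsilon$ of every interior ball. Its complement is null, by the Lebesgue density theorem. Let $\epsilon\to0$ through a sequence and use Proposition 1 to obtain (b).

Suppose (c) fails along a subsequence. Let $\pi$ be uniform on $G$ and take $d=d_n^*$. By (A.8), $n^{b/2}\int_G\Delta\,d\nu\to0$. Choose a closed ball $K_0$ in the interior of $G$ and disjoint from $H$, and integrate Lemma 5 over $\theta\in K_0$. Since $m\ge cn^{-b/2}$ for this prior, the last term contributes at most $Cn^{b/2}\int_G\Delta\,d\nu\to0$.

Both $d_n^*$ and $d_\pi$ obey (A.7). Letting $\delta\to0$ and then $r\to\infty$ therefore gives
$$\int_{K_0}|\rho_n(\theta,d_n^*)-v(\theta)|\,d\theta\to0.$$
But on $S_n\cap K_0$ we have $\rho_n-v\ge u^*-u-\epsilon-o(1)$. For small $\epsilon$ this is bounded away from zero, which contradicts (A.9). ∎

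### A.5 Proof of Theorem 2

**Lemma 6.** There is a $c>0$, depending only on $b$ and $\alpha$, with the following property. If $R_\lambda\le M<\infty$ everywhere, with equality on the support of $\lambda$, then $R_\lambda\ge cM$ everywhere.

*Proof.* Otherwise, after translation, there are examples with $R_{\lambda_j}(0)/M_j\to0$. Since $R_\lambda\ge V_1$, we have $\sigma_j\equiv M_j^{-1/b}\to0$.

Multiply all lengths by $\sigma_j$. The observation becomes $h+\sigma_jZ$. The expected volume is now at most 1, equals 1 on the support, and tends to 0 at the origin. The confidence sets are
$$\mathcal C_j(x)=\{h:\varphi_j(x,h)\le k_j(h)\},\qquad\varphi_j(x,h)\equiv\psi_j(x)-\psi_j(h)-h\cdot(x-h).$$
Here $\psi_j(x)\equiv\sigma_j^2\log\int\exp(h\cdot x/\sigma_j^2)\Lambda_j(dh)$, where $\Lambda_j$ is the posterior at $x=0$. It has the same support as the rescaled prior.

*Step 1: compactness.* The acceptance region for $h$ is convex and has probability greater than $1/2$, so it contains $h$. Thus $k_j\ge0$. By convexity,
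$$\varphi_j(x,h)\le(h-x)\cdot(h-\nabla\psi_j(x)),$$
so $\mathcal C_j(x)$ contains the ball whose diameter joins $x$ to $\nabla\psi_j(x)$. The bound on expected volume gives $E|\nabla\psi_j(x+\sigma_jZ)-x|\le C$. Since $\nabla\psi_j$ is monotone,
$$(\nabla\psi_j(x)-x)\cdot Z/|Z|\le|\nabla\psi_j(x+\sigma_jZ)-x|.$$
Taking expectations of positive parts gives $|\nabla\psi_j(x)-x|\le C$ for all $x$. Therefore
$$\bigl|\varphi_j(x,h)-|x-h|^2/2\bigr|\le C|x-h|.$$
It follows that $0\le k_j\le C\sigma_j$ and that $\mathcal C_j(x)$ lies within distance $C$ of $x$. Along a subsequence, $\psi_j$ and $\varphi_j$ converge locally uniformly to limits $\psi$ and $\varphi$.

If $\varphi(x,h)<0$, then $h$ is covered with probability tending to one when the true value is $x$. By Fatou's lemma,
$$|\{h:\varphi(x,h)<0\}|\le1\quad\text{for all }x.\tag{A.10}$$
For $x=0$ this open set has volume zero, so it is empty. Thus $\psi(h)\le|h|^2$ for all $h$. Since $\psi$ is convex and $\psi(0)=0$, its only subgradient at 0 is 0. Hence $\nabla\psi_j(x_j)\to0$ whenever $x_j\to0$.

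*Step 2: a large contact set.* There are support points $h_j\to0$. If there were not, then along a subsequence some half-space $\{h\cdot e\ge\delta\}$, with $e$ a signed coordinate vector and $\delta>0$, would have $\Lambda_j$-mass at least $1/(2b)$. That would give $\psi(te)\ge t\delta>t^2$ for $0<t<\delta$.

The expected volume is 1 at $h_j$ and tends to 0 at the origin, and the volumes are uniformly bounded. So there are $x_j,y_j\to0$ with $|\mathcal C_j(x_j)|\to0$ and $\liminf|\mathcal C_j(y_j)|\ge1$. We may assume that $e_j\equiv(y_j-x_j)/|y_j-x_j|$ converges to some $e$.

If $h\in\mathcal C_j(y_j)\setminus\mathcal C_j(x_j)$, then $\varphi_j(y_j,h)\le C\sigma_j$ and $\varphi_j(y_j,h)<\varphi_j(x_j,h)$. The second inequality gives
$$h\cdot e_j>\frac{\psi_j(y_j)-\psi_j(x_j)}{|y_j-x_j|}\ge\nabla\psi_j(x_j)\cdot e_j\to0.$$
These bounded sets therefore eventually lie in any neighborhood of the compact set
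$$F\equiv\{h:\psi(h)=|h|^2,\ h\cdot e\ge0\}.$$
Hence $|F|\ge1$.

*Step 3: contradiction.* At $h\in F$, the convex function $\psi$ touches $|\cdot|^2$ from below, so its subgradient is $2h$. It follows that $\psi(h')\ge|h'|^2-\operatorname{dist}(h',F)^2$ for every $h'$. Thus, for $t>0$,
$$\varphi(te,h')\le t^2-t\,h'\cdot e+\operatorname{dist}(h',F)^2.$$
The right side is negative on $F\cap\{h'\cdot e>t\}$, which has volume at least $1-Ct$.

Choose $\delta>0$ so that $F\cap\{h\cdot e\ge\delta\}$ has positive volume, and let $t<\delta/2$. Consider a line in direction $e$ that meets this set. The right side is also negative on the open segment of length $\sqrt{t\delta/2}$ that follows the last point of $F$ on the line. These segments miss $F$ and have total volume at least $c\sqrt t$.

The set in (A.10), with $x=te$, therefore has volume at least $1-Ct+c\sqrt t$. This exceeds 1 for small $t$, a contradiction. ∎

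To prove Theorem 2, take any points $\theta_n\in K$ and pass to a subsequence as in Lemma 4, using the LFAs. Every support point of $\lambda$ is a limit of support points of $\lambda_n$. Proposition 1 and local uniform convergence give $a(\theta_0)R_\lambda\le\bar v(\theta_0)$, with equality on the support of $\lambda$. By Lemma 6,
$$\lim\rho_n(\theta_n,d_n^*)=a(\theta_0)R_\lambda(0)\ge c\,\bar v(\theta_0)\ge c(1-\kappa)v^*.$$
Since this applies within every subsequence, the theorem follows. ∎

### A.6 Proof of Theorem 3

Suppose $d_n$ is efficient. It is Bayes for an LFA on $\Theta_n$, which is doubling on $\Theta$ by Lemma 2. Let $\bar Q_n$ be the common value of $Q_n(\cdot,d_n)$ on the support of that LFA.

Choose an interior point $\theta_1$, an interior ball $G$, and $\epsilon>0$ such that $u\ge u(\theta_1)+3\epsilon$ on $G$. Support points approach $\theta_1$, so efficiency and Proposition 1(a) give $\bar Q_n\le u(\theta_1)+o(1)$.

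The argument for (A.9) shows that $Q_n\le\bar Q_n+\epsilon$ on a fixed fraction of $G$. There $\rho_n\le v-\epsilon$ for large $n$, while $\rho_n\le v+o(1)$ on the rest of $G$. This contradicts Proposition 1(b). ∎

### A.7 Proofs of Theorems 4 and 5

The weight in (1) plays the role of the exponential weights used by Agmon (1982) to bound eigenfunctions. Since $\log w$ is $\delta\sqrt n$-Lipschitz and $\delta\le1$,
$$|w(\eta)-w(\theta)|\le\delta\,w(\theta)e^{\sqrt n|\eta-\theta|}.$$
Both $d^0$ and $d_n^*$ obey (A.7), so
$$Q_n(\theta,\tilde d)\le(1-w(\theta))Q_n(\theta,d_n^*)+w(\theta)Q_n(\theta,d^0)+C_1\delta\,w(\theta).$$
By Proposition 1,
$$Q_n(\theta,\tilde d)\le Q_n^*+w(\theta)\,[u(\theta)-u^*+C_1\delta+o_n],\tag{A.11}$$
where $C_1$ and the nonnegative sequence $o_n\to0$ do not depend on $\theta$, $\delta$, or $t$. Let $\omega(t)>0$ be the infimum of $u^*-u$ over points at distance at least $t$ from $H$.

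*Sufficiency in Theorem 4.* Put $\delta_n\equiv[1+\log(1/\epsilon_n)]/(t_n\sqrt n)$. We can let $t_n\to0$ so slowly that $\delta_n\to0$ and $C_1\delta_n+o_n\le\omega(t_n)$ for large $n$.

Where $\operatorname{dist}(\theta,H)\ge t_n$, the bracket in (A.11) is nonpositive. Elsewhere $w(\theta)\le\epsilon_n$, and the bracket is at most $C_1\delta_n+o_n\le Q_n^*$. Hence $\max Q_n(\cdot,\tilde d)\le(1+\epsilon_n)Q_n^*$.

Moreover, $w<1$ only within $2t_n$ of $H$, where $u\to u^*$ uniformly. So (A.11) gives $Q_n(\theta,\tilde d)\le u(\theta)+o(1)$ uniformly. By Proposition 1(a), $\tilde d$ is efficient.

*Necessity in Theorem 4.* Suppose $\epsilon_n\le e^{-s\sqrt n}$ along a subsequence, for some $s>0$. Let $d_n$ satisfy the bound on $\max Q_n$. Compare $d_n$ with $d_{\pi_n}=d_n^*$ by integrating against the LFA. This gives
$$n^{b/2}\int_\Theta\Delta\,d\nu\le\epsilon_nQ_n^*\le Ce^{-s\sqrt n}.$$

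Choose points at which $m\ge cn^{-b/2}$, and pass to a subsequence along which they converge. By (A.5), $m\ge e^{-s\sqrt n/2}$ on a fixed neighborhood of the limit in $\Theta$. Since $H$ is closed and has empty interior, this neighborhood contains an interior ball $G$ disjoint from $H$.

Lemma 5 and (A.7) for $d_n^*$ now give $\rho_n(\theta,d_n)\ge\rho_n(\theta,d_n^*)-o(1)$, uniformly on $G$ along the subsequence. By Theorem 1(b), $\limsup\rho_n(\theta,d_n)\ge\bar v(\theta)>v(\theta)$ for almost every $\theta\in G$. So $d_n$ is not efficient. ∎

*Theorem 5.* The lower bound follows from (A.5). For the upper bound, fix $t>0$ with $\operatorname{dist}(G,H)\ge2t$, and fix $\delta\in(0,1]$ with $C_1\delta\le\omega(t)/4$.

By (A.11), $Q_n(\theta,\tilde d)-Q_n^*$ is at most $Ce^{-\delta t\sqrt n}$ everywhere and at most $-\omega(t)/2$ on $G$. Its integral against $\pi_n$ is nonnegative, because $d_n^*$ is Bayes. Hence $\pi_n(G)\le Ce^{-\delta t\sqrt n}$. ∎
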